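# A short proof of the state-space test for strong unimodality, with two corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grussler and Sepulchre stated that a causal, single-input single-output state-space model preserves unimodality exactly when it and a compound model are externally positive, and they described the poles of the compound model. We give a short, self-contained proof in which one formula for the response to a staircase replaces Ibragimov's theorem. Two clauses of the printed theorem are false and are corrected. A nonzero impulse response must also have no zero at positive times. The pole inclusion always holds, but the asserted equality for minimal realizations can fail when different pairs of poles have the same sum, and only then. Stability is not assumed, and every unimodal input whose convolution converges absolutely is covered.

## I. Introduction

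A linear time-invariant (LTI) system is externally positive if nonnegative inputs produce nonnegative outputs [4]. It is strongly unimodal if single-peaked inputs produce single-peaked outputs. The second notion comes from probability, where Ibragimov identified it with log-concavity [2, 8]. Grussler and Sepulchre brought it into system theory [6], and it has since grown into a theory of variation diminishing systems [5, 7].

The present note concerns the main result of [6]. For a realization $(A,b,c)$ with impulse response $g$, Theorem 1 of that paper makes four assertions:

- **(a)** An explicit compound system has the impulse response $\dot g^2-g\ddot g$.
- **(b)** The system is strongly unimodal if and only if it and its compound system are externally positive.
- **(c)** Each pole of the compound system is a sum $\lambda_i(A)+\lambda_j(A)$ with $i<j$.
- **(d)** If $(A,b,c)$ is minimal, each such sum is a pole.

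As printed, this theorem cannot be proved: the "if" part of (b) is false, and so is (d). Examples 1 and 2 give stable, minimal counterexamples of the least possible orders. We prove (a), (c) and the "only if" part of (b) as stated. We repair (b) by a condition that is necessary and sufficient. We prove (d) for every sum that comes from a single pair of poles. We know of no earlier record of the two errors.

The argument in [6] quotes Ibragimov's theorem for (b), and treats (c) and (d) with a skew-symmetric matrix function in Jordan coordinates. The discrete-time sequel [7] rests on Karlin's variation diminishing theorems [10] and on compound matrices. None of these is needed here. Both directions of the corrected (b) follow from the slope of a staircase response: necessity from an input with two jumps, and sufficiency from a finite sum of monotone terms. The claims on poles follow by reading off leading coefficients. The only outside tools are calculus, dominated convergence and partial fractions.

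The underlying ideas have classical sources. Dividing by a shifted kernel is the monotone likelihood ratio argument of [10, 11], and its link with log-concavity is reviewed in [12, Prop. 2.3]. Testing a kernel at two points with opposite signs is a standard device in total positivity [1, 10]. The Kronecker realization of a product is taken from [3], and the modal expansion used below has a discrete-time counterpart for simple poles in [7]. The contribution is their reduction to a short complete proof for state-space models, together with the corrections. Ibragimov's theorem for arbitrary distributions is not reproved.

Section II fixes notation, and Sections III and IV treat external positivity and strong unimodality. Section V contains the main theorem, and Section VI concludes. All proofs are collected in the appendix.

## II. Preliminaries

### A. Notations

The eigenvalues of $A\in\mathbb R^{n\times n}$, repeated according to multiplicity, are $\lambda_1,\dots,\lambda_n$. Their set is $\sigma(A)$, and $n_\lambda$ is the algebraic multiplicity of $\lambda$. Put
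$$\Sigma(A):=\{\lambda_i+\lambda_j:\ i<j\}.$$
A sum $\nu\in\Sigma(A)$ is *unambiguous* if all $i<j$ with $\lambda_i+\lambda_j=\nu$ give the same set $\{\lambda_i,\lambda_j\}$. We write $A\oplus A:=A\otimes I+I\otimes A$, and $\mathbb 1_S$ for the indicator function of $S$.

### B. State-space realizations

The system $(A,b,c)$, that is, $\dot x=Ax+bu$, $y=cx$ with scalar $u$ and $y$, has the impulse response
$$g(t)=ce^{At}b\quad(t\ge0),\qquad g(t)=0\quad(t<0).$$
On $(0,\infty)$ the function $g$ is analytic, so its zeros there are isolated unless $g\equiv0$. Throughout,
$$h(t):=\dot g(t)^2-g(t)\ddot g(t),\qquad t\ge0,$$
with one-sided derivatives at $0$.

An input $u:\mathbb R\to\mathbb R$ is *admissible* if the output
$$y(t)=(g*u)(t)=\int_{\mathbb R} g(t-\tau)u(\tau)\,d\tau$$
converges absolutely for every $t$. Admissible inputs form a vector space that contains all steps $\mathbb 1_{[\tau,\infty)}$.

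We use two standard facts on partial fractions [9]. First,
$$g(t)=\sum_{\lambda\in\sigma(A)}p_\lambda(t)e^{\lambda t},\qquad t\ge0,\tag{1}$$
with polynomials $p_\lambda$ of degree less than $n_\lambda$. Second, if an impulse response is written as $\sum_\nu q_\nu(t)e^{\nu t}$ with polynomials $q_\nu$ and distinct $\nu$, then the poles of its minimal realization are the $\nu$ with $q_\nu\ne0$, with multiplicities $\deg q_\nu+1$. In particular, if $(A,b,c)$ is minimal, then $\deg p_\lambda=n_\lambda-1$ for every $\lambda$.

## III. Externally positive LTI systems

**Definition 1 (External positivity).** A system is *externally positive* if every nonnegative admissible input has a nonnegative output.

The following fact is classical [4].

**Lemma 1.** *$(A,b,c)$ is externally positive if and only if $g\ge0$.*

## IV. Strongly unimodal LTI systems

**Definition 2 (Unimodality).** A function $f:\mathbb R\to\mathbb R$ is *unimodal* if it is quasi-concave, that is,
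$$f(t_2)\ge\min\{f(t_1),f(t_3)\}\quad\text{whenever } t_1<t_2<t_3 .$$

This is the class $\mathcal S_{\rm qc}$ of [6]. Its members may be monotone, discontinuous, unbounded or of either sign. Two properties follow directly from the definition.

- **(U1)** Unimodality survives pointwise limits, and composition with a nondecreasing function on the left.
- **(U2)** A continuous, piecewise $C^1$ function $y$ is unimodal if and only if there are no $s<t$, away from its break points, with $\dot y(s)<0<\dot y(t)$.

**Definition 3 (Strong unimodality).** A system is *strongly unimodal* if every unimodal admissible input has a unimodal output.

The definition in [6] leaves convergence implicit. Admissibility only asks that the output exist.

Call $u$ a *staircase* if, apart from its values at finitely many points, it is a finite sum
$$u=w_0+\sum_{k\ge1} w_k\mathbb 1_{[\tau_k,\infty)}$$
with distinct $\tau_k$. If $u$ is admissible, so is the constant $w_0$, whose output is constant. The output of $u$ is therefore continuous and piecewise $C^1$, with
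$$\dot y(t)=\sum_{k\ge1} w_k\,g(t-\tau_k),\qquad t\notin\{\tau_k\}.\tag{2}$$
Both directions of the next result come from (2).

**Proposition 1.** *Let $g\not\equiv0$. Then $(A,b,c)$ is strongly unimodal if and only if $g(t)>0$ and $h(t)\ge0$ for all $t>0$.*

*Remark 1.* Necessity uses only the inputs $u=\mathbb 1_{[0,\infty)}-q\mathbb 1_{[a,\infty)}$ with $a,q>0$. If $g$ is integrable, the nonnegative unimodal inputs $(u+q)\mathbb 1_{[-N,N]}$ serve equally well, since their outputs converge pointwise to $g*u$ plus a constant. For integrable $g$, the proposition thus remains true if inputs are restricted to probability densities, as in [8].

In [6, Lemma 3 and Prop. 5], only $g\ge0$ is required. That is too weak, because $h\ge0$ gives concavity of $\log g$ only between zeros of $g$.

*Example 1 (Notch filter).* The transfer function $(s^2+1)/(s+1)^3$ has
$$g(t)=(t-1)^2e^{-t}\ge0,\qquad h(t)=2(t-1)^2e^{-2t}\ge0 .$$
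The response to the pulse $\mathbb 1_{[0,1]}$ is $y(t)=F(t-1)-F(t)$ for $t\ge1$, where $F(t)=(t^2+1)e^{-t}$. Hence
$$y(1)\approx0.264,\qquad y(3/2)\approx0.033,\qquad y(3)\approx0.179 .$$
This output is not unimodal, so the "if" part of (b) fails.

## V. State-space characterization of strong unimodality

Following [6], define the *compound system* by
$$\bar A=A\oplus A,\qquad \bar b=Ab\otimes Ab-b\otimes A^2b,\qquad \bar c=c\otimes c,$$
and let $(\tilde A,\tilde b,\tilde c)$ be a minimal realization of it.

**Theorem 1 (State-space characterization).** *For every realization $(A,b,c)$, stable or not, the following hold.*

1. *The impulse response of $(\bar A,\bar b,\bar c)$ is $h=\dot g^2-g\ddot g$.*
2. *If $g\not\equiv0$, then $(A,b,c)$ is strongly unimodal if and only if $(A,b,c)$ and $(\bar A,\bar b,\bar c)$ are externally positive and $g$ has no zero in $(0,\infty)$.*
3. *$\sigma(\tilde A)\subset\Sigma(A)$.*
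4. *If $(A,b,c)$ is minimal, then every unambiguous $\nu\in\Sigma(A)$ belongs to $\sigma(\tilde A)$. In particular, $\sigma(\tilde A)=\Sigma(A)$ if all sums are unambiguous.*

If $g\equiv0$, the system is strongly unimodal and both systems are externally positive, so (b) is trivial.

An ambiguous sum can disappear, even for a strongly unimodal system.

*Example 2 (Cancellation of a pole).* Consider the minimal realization
$$A=-\operatorname{diag}(1,2,3,4),\qquad b=(1,1,1,1)^{\mathsf T},\qquad c=(81,-27,-27,-1).$$
Here $g(t)\ge26e^{-t}>0$ for $t\ge0$, and
$$h(t)=-\sum_{i<j}c_ic_j(i-j)^2e^{-(i+j)t}=27\left(81e^{-3t}+324e^{-4t}-4e^{-6t}-e^{-7t}\right)>0,$$
so the system is strongly unimodal. The pairs $\{-1,-4\}$ and $\{-2,-3\}$ contribute $729e^{-5t}$ and $-729e^{-5t}$. Thus $-5\in\Sigma(A)\setminus\sigma(\tilde A)$, and (d) fails.

The last result lists cases in which the printed statements survive. It also shows that the orders of the two examples cannot be lowered.

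**Corollary 1.**

1. *The condition on zeros in Theorem 1.2 can be dropped if $n\le2$, or if $h>0$ on $(0,\infty)$.*
2. *If $(A,b,c)$ is minimal and $n\le3$, then $\sigma(\tilde A)=\Sigma(A)$.*
3. *If $(A,c)$ is observable, then $\sigma(\tilde A)=\Sigma(A)$ for almost every $b\in\mathbb R^n$.*

## VI. Concluding remarks

The compound-system test of [6] is correct once zeros of a nonzero impulse response at positive times are excluded, and it then follows from formula (2) by elementary means. For a minimal realization, the pole formula of [6] can fail only through cancellation between different pairs of poles with equal sums. The other results of [6] are not examined here.

## Appendix

### A. Proofs

#### 1) Proof of Lemma 1

Sufficiency is clear. If $g(t)<0$, then $g<0$ on some interval $[t,t+\epsilon]$, and the input $\mathbb 1_{[0,\epsilon]}$ gives $y(t+\epsilon)=\int_t^{t+\epsilon}g<0$. ∎

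#### 2) Proof of Proposition 1

*Necessity.* Fix $t>0$, and let $a,q>0$ with $a\ne t$. The input $\mathbb 1_{[0,\infty)}-q\mathbb 1_{[a,\infty)}$ is unimodal. By (2), its output has the slopes $g(t)-qg(t-a)$ at time $t$ and $g(t+a)-qg(t)$ at time $t+a$. By (U2), the inequalities
$$g(t)<q\,g(t-a),\qquad q\,g(t)<g(t+a)\tag{3}$$
cannot both hold.

If $g(t)<0$, both would hold for $a>t$ and large $q$. Hence $g\ge0$ on $(0,\infty)$. Next,
$$g(t-a)\,g(t+a)\le g(t)^2,\qquad 0<a<t,\tag{4}$$
since otherwise $q=\sqrt{g(t+a)/g(t-a)}$ would satisfy (3).

The zeros of $g$ are isolated, so the left side of (4) is positive for small $a$. This gives $g(t)>0$. By Taylor's formula, the left side equals $g(t)^2-a^2h(t)+O(a^3)$. This gives $h(t)\ge0$.

*Sufficiency.* On $(0,\infty)$, the function $\phi=\dot g/g$ is nonincreasing, because $\dot\phi=-h/g^2$.

First let $u$ be a unimodal admissible staircase. Its upward jumps precede its downward jumps, so there is $m\in\mathbb R$ with $w_k(m-\tau_k)\ge0$ for all $k\ge1$. For $t<m$, only upward jumps contribute to (2), so $\dot y(t)\ge0$. For $t>m$, write (2) as
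$$\frac{\dot y(t)}{g(t-m)}=\sum_{k\ge1}\rho_k(t),\qquad \rho_k(t):=w_k\,\frac{g(t-\tau_k)}{g(t-m)} .$$
Each $\rho_k$ is nonincreasing on $(m,\infty)$. Indeed, for $t>\max\{m,\tau_k\}$,
$$\dot\rho_k(t)=\frac{g(t-\tau_k)}{g(t-m)}\;w_k\big[\phi(t-\tau_k)-\phi(t-m)\big]\le0,$$
and if $\tau_k>m$, then $\rho_k$ is zero before $\tau_k$ and nonpositive from then on. So once $\dot y$ is negative it stays negative, and $y$ is unimodal by (U2).

Now let $u$ be any unimodal admissible input. Obtain $u_N$ by rounding the values of $u$ toward zero onto the finite grid $\{j/N:\ j\in\mathbb Z,\ |j|\le N^2\}$. By (U1), $u_N$ is unimodal. It takes finitely many values and its superlevel sets are intervals, so it is a staircase. Since $|u_N|\le|u|$ and $u_N\to u$ pointwise, $u_N$ is admissible and $g*u_N\to g*u$ pointwise by dominated convergence. By (U1), $g*u$ is unimodal. ∎

#### 3) Proof of Theorem 1

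*Item 1.* The matrices $A\otimes I$ and $I\otimes A$ commute, so $e^{\bar At}=e^{At}\otimes e^{At}$. Therefore
$$\bar ce^{\bar At}\bar b=(ce^{At}Ab)^2-(ce^{At}b)(ce^{At}A^2b)=h(t).$$

*Item 2.* By Lemma 1 and item 1, the stated conditions say that $g>0$ and $h\ge0$ on $(0,\infty)$, the inequalities at $t=0$ following by continuity. Now apply Proposition 1.

*Items 3 and 4.* Substituting (1) into $h$ gives
$$h(t)=\sum_{\{\lambda,\mu\}}q_{\lambda\mu}(t)\,e^{(\lambda+\mu)t},\tag{5}$$
where the sum runs over unordered pairs in $\sigma(A)$, with $\lambda=\mu$ allowed, and
$$\begin{aligned}
q_{\lambda\lambda}&=\dot p_\lambda^{\,2}-p_\lambda\ddot p_\lambda,\\
q_{\lambda\mu}&=-(\lambda-\mu)^2p_\lambda p_\mu-2(\lambda-\mu)(\dot p_\lambda p_\mu-p_\lambda\dot p_\mu)\\
&\qquad-(\ddot p_\lambda p_\mu-2\dot p_\lambda\dot p_\mu+p_\lambda\ddot p_\mu)\qquad(\lambda\ne\mu).
\end{aligned}$$
If $p_\lambda$ has the leading term $\alpha t^d$ with $d\ge1$, then $q_{\lambda\lambda}$ has the leading term $d\alpha^2t^{2d-2}$. For $\lambda\neq\mu$, the leading term of $q_{\lambda\mu}$ is that of $-(\lambda-\mu)^2p_\lambda p_\mu$. Hence
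$$q_{\lambda\lambda}\ne0\iff\deg p_\lambda\ge1,\qquad q_{\lambda\mu}\ne0\iff p_\lambda p_\mu\ne0\quad(\lambda\ne\mu).$$

Since $\deg p_\lambda<n_\lambda$, a term of (5) is nonzero only if $\{\lambda,\mu\}=\{\lambda_i,\lambda_j\}$ for some $i<j$. This proves item 3.

If $(A,b,c)$ is minimal, then $\deg p_\lambda=n_\lambda-1$, so every such term is nonzero. An unambiguous sum is the exponent of exactly one of them and cannot cancel. This proves item 4. ∎

The inclusion in item 3 also respects multiplicities. A nonzero term of (5) has a pole of order at most $n_\lambda+n_\mu-1\le n_\lambda n_\mu$ if $\lambda\ne\mu$, and at most $2n_\lambda-3\le\binom{n_\lambda}{2}$ if $\lambda=\mu$.

#### 4) Proof of Corollary 1

*Item 1.* If $g\ge0$ vanishes at some $t>0$, then $\dot g(t)=0$, and so $h(t)=0$. If $n\le2$, then $g$ solves a linear differential equation of order two, and $g(t)=\dot g(t)=0$ forces $g\equiv0$.

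*Item 2.* For $n\le3$, any two index pairs share an index, so every sum is unambiguous.

*Item 3.* Fix $\nu=\lambda_i+\lambda_j$ with $i<j$. The constant term of the polynomial that multiplies $e^{\nu t}$ in $h$ is a quadratic form $Q_\nu(b)$.

By observability, $b\mapsto ce^{At}b$ is injective on $\mathbb C^n$. By dimension, its range consists of all functions of the form (1). If $\lambda_i\ne\lambda_j$, the choice $e^{\lambda_it}+e^{\lambda_jt}$ gives $Q_\nu=-(\lambda_i-\lambda_j)^2$. If $\lambda_i=\lambda_j$, the choice $te^{\lambda_it}$ gives $Q_\nu=1$.

Thus $Q_\nu$ is a nonzero polynomial, and its zeros in $\mathbb R^n$ form a null set. Outside the union of these finitely many null sets, $\Sigma(A)\subset\sigma(\tilde A)$. Theorem 1.3 gives the reverse inclusion. ∎
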